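# Online Network Resource Allocation with Scarce Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golrezaei, Jaillet, and Zhou (2022) showed that sampling each agent with probability $p$ before the allocation period can make the online allocation of one resource nearly optimal under adversarial arrivals. They asked whether samples give a constant competitive ratio in network revenue management. We determine when they do, and what ratio remains when they do not. We consider divisible resources with $m$ units each, agents who request one unit of each of at most $L$ resources, and arbitrary observable rewards. For $pm\ge1$ and $p$ bounded away from one, the optimal competitive ratio is $\Theta(\min\{1,pm/\ln 2L\})$. If in addition $\ln L/(pm)\to\infty$, it equals
$$(1+o(1))\,\frac{m\ln\frac1{1-p}}{\ln L}.$$
The upper bound holds for every randomized algorithm, even against a benchmark that has only one unit of each resource. Its proof uses many resources and widely spread rewards. A second construction shows that, for $p\to0$ and $pm\ge 1$, a constant ratio requires $pm=\Omega(\ln L)$ even when all rewards are equal and the whole network has at most $L$ resources.

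## 1. Introduction

A request for a service often ties up several resources at once. An itinerary needs a seat on each leg, and a course of treatment needs staff and drugs on several days. When such requests are chosen adversarially, no online algorithm can guarantee a constant fraction of the optimal reward.

Golrezaei, Jaillet, and Zhou (2022), henceforth GJZ, study a remedy: test the market first, sampling each agent with probability $p$. For one resource with $m$ units and two types of agents, their competitive ratio tends to one when $p\sqrt m\to\infty$. They close by asking whether samples yield a constant ratio in networks. Faw et al. (2026) have since obtained a ratio close to one when $pm$ is large compared with the logarithm of the number of resources. Tests are costly, however, and this raises a further question: *how much is a test worth when it is too small for near-optimality?*

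We answer this question for networks in which each agent requests at most $L$ resources. We keep GJZ's sampling process, divisible resources, and performance measure. As in their upper bounds, the decision-maker observes each agent's expected reward. Section 6 treats unknown rewards and indivisible units.

### 1.1 Our Contributions

**Impossibility under equal rewards.** Suppose that $p\to0$, that $m,L\to\infty$, and that $\ln L\ge\gamma pm$ for a constant $\gamma>0$. Theorem 1 bounds the limiting ratio by $1/h$, where $h>1$ solves $h\ln h-h+1=\gamma$. This holds with equal rewards and at most $L$ resources in total. The bound is below one for every $\gamma$, and it behaves as $(\ln\gamma)/\gamma$ for large $\gamma$.

**An algorithm with the optimal leading constant.** Algorithm 1 uses the sample to decide which agents are eligible, and serves a fixed fraction of each. For $pm\ge1$ and $p$ bounded away from one, its ratio is $\Omega(\min\{1,pm/\ln 2L\})$. When $\ln L/(pm)\to\infty$, the guarantee becomes $(1-o(1))\,m\ln\frac1{1-p}/\ln L$. Neither bound depends on the number of resources, the number of types, or the range of the rewards.

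**A matching upper bound.** Our main result, Theorem 3, shows that with unrestricted rewards neither the order nor the leading constant can be improved. For example, with a fixed capacity, the optimal ratio tends to zero as $L$ grows even if the test reveals 99% of the market.

The constant has a simple interpretation. Among $L$ resources, the longest run of requests that the test misses entirely has length about $\ln L/\ln\frac1{1-p}$. Our construction forces every algorithm to spread its $m$ units over such a run, while the clairvoyant collects almost all of the available reward.

### 1.2 Other Related Works

**Online allocation with samples.** Correa et al. (2021) and Kaplan et al. (2022) study samples in secretary and matching problems, and Hebbar et al. (2026) give tight bounds for covering problems. The closest work is Faw et al. (2026), which improves on Ghuge et al. (2025). For $d$ resources and more general requests than ours, they obtain a ratio of $1-O(\epsilon)$ when $pm=\Omega(\epsilon^{-2}\log(d/\epsilon))$. They also show that this requirement is tight up to the logarithmic dependence on $\epsilon$.

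A requirement for near-optimality does not exclude a smaller constant ratio, whereas Theorems 1 and 3 do. On the positive side, inflating the capacities in their algorithm and scaling down its decisions gives a guarantee of order $pm/\log d$. Our algorithm replaces $d$ by $L$ and attains the exact constant.

**Known distributions and random order.** For interval requests with known distributions, Im and Wang (2011) bound the ratio by $O(\log\log L/\log L)$. Chawla et al. (2019) match this bound and extend it to $O(m\log\log L/\log L)$ for capacity $m$. Like theirs, our hard instance has levels of increasingly valuable agents. Our levels are connected at random, and the connections are hidden from the sample. This yields the dependence on $p$ and the leading constant, with no $\log\log L$ factor. Kesselheim et al. (2014) give guarantees in terms of $L$ under random order.

**Techniques.** Our selection rule adapts the exponential-weight greedy method of Garg and Könemann (2007) and Briest et al. (2011). Testing an arrival against a greedy run on the sample, and analyzing the test by deferred decisions, follows Korula and Pál (2009). Theorem 1 combines a nested adversary, in the style of Azar et al. (1995), with the soft-covering argument of Wyner (1975) and Han and Verdú (1993).

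## 2. Model

There are finitely many resources, each with $m\ge1$ units. An adversary chooses a finite market $U$. Agent $i\in U$ has a reward $r_i\in(0,1]$ and a bundle $A_i$ of at most $L$ resources. The pair $(r_i,A_i)$ is the agent's type. We write $r(V)=\sum_{i\in V}r_i$. The decision-maker knows $m$, $p$, and $L$.

### 2.1 Test Period and Sample Information

Each agent joins the sample $S$ independently with probability $p\in(0,1)$, and the types of the sampled agents are revealed. Sampled agents do not consume capacity. Throughout, we use
$$q=1-p,\qquad \kappa=\ln\frac1q,\qquad \Gamma=\frac{\ln 2L}{pm}.$$
Note that $p\le\kappa\le p/q$.

### 2.2 Online Allocation Period

The agents in $R=U\setminus S$ arrive in an order $I$, which may depend on $S$. On seeing the type of agent $i$, the decision-maker irrevocably accepts a fraction $y_i\in[0,1]$. Every resource $x$ must satisfy $\sum_{i:\,x\in A_i}y_i\le m$. The reward is $\mathrm{REW}=\sum_{i\in R}r_iy_i$.

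### 2.3 Performance Measure

Let $\mathrm{OPT}(V)$ be the largest reward of a feasible allocation to the agents in $V$. Following GJZ, the competitive ratio (CR) of an algorithm $\mathcal A$ is
$$\mathrm{CR}_{\mathcal A}=\inf_U\ \mathbb E_S\left[\min_I\frac{\mathbb E[\mathrm{REW}]}{\mathrm{OPT}(R)}\right].$$
The inner expectation is over the algorithm's randomness, and $0/0=1$. Let $\mathrm{CR}^*=\sup_{\mathcal A}\mathrm{CR}_{\mathcal A}$.

## 3. Impossibility Result under Equal Rewards

With one resource and equal rewards, first-come-first-served is optimal and no sample is needed. In a network, even this case needs a sample that grows with $\ln L$.

**Theorem 1 (Equal Rewards).** *Fix $\gamma>0$, and let $h(\gamma)>1$ solve $h\ln h-h+1=\gamma$. Suppose that $p\to0$, $m\to\infty$, $L\to\infty$, and $\ln L\ge\gamma pm$. Then every deterministic or randomized algorithm has CR at most $1/h(\gamma)+o(1)$. This holds even on markets with equal rewards and at most $L$ resources in total.*

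The proof is in Appendix A. The resources are the leaves of a tree, and one hidden leaf faces demand of about $hm$. The clairvoyant rejects the small fraction of agents who request this leaf and serves nearly everyone else.

The path to the hidden leaf is disclosed one step at a time, always after the relevant agents have left. The sample contains later agents, but their preference for the hidden path is masked by sampling noise on the other branches. An online algorithm must therefore ration all agents.

## 4. Network Resource Allocation Algorithm with Samples

Fix $0<\varepsilon\le q^2/40$, and set
$$\beta=2+\sqrt\Gamma,\qquad W=1+\frac{\beta pm}{\varepsilon},\qquad c=1+\left\lfloor\frac{W+\ln L}{\ln\beta}\right\rfloor,\qquad b=\left\lceil\frac1\varepsilon\right\rceil,$$
$$M=\frac{\ln L+W+1+(2c+2)\ln(1/\varepsilon)}{(1-2\varepsilon)\kappa},\qquad M_0=\frac{2b}{p},\qquad \alpha=\frac{m}{M+M_0}.$$
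Since $M\ge W/\kappa\ge m$, we have $\alpha\le1$. All ties are broken by independent uniform labels that the algorithm assigns to agents.

**Definition 1 (Greedy Selection).** Given a set of agents, start with a counter $\ell_x=0$ for each resource. The current congestion of agent $i$ is
$$\phi_i=1+\frac1L\sum_{x\in A_i}(\beta^{\ell_x}-1).$$
While some unselected agent has $\phi_i\le e^W$, select such an agent with the largest score $r_i/\phi_i$. If the selected agent is in $S$, increase $\ell_x$ by one for every $x\in A_i$.

Unsampled agents never change a counter. Deleting some of them therefore does not affect which of the other agents are selected. This makes the rule usable online.

> **Algorithm 1.**
>
> 1. Rank agents by decreasing reward. Call an agent *leading* if it ranks at or above the $b$-th sampled agent. If $|S|<b$, all agents are leading. Let $U'$ denote the remaining agents.
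> 2. When a leading agent $i$ arrives, set $y_i=\alpha$ if at most $M_0$ leading agents have arrived, counting $i$.
> 3. When an agent $i\in U'$ arrives, call it *eligible* if greedy selection on $(S\cap U')\cup\{i\}$ selects it. Set $y_i=\alpha$ if $i$ is eligible and each resource in $A_i$ has been requested by at most $M$ eligible arrivals, counting $i$.
> 4. In all other cases, set $y_i=0$.

Each resource serves at most $M+M_0$ agents, so the allocation is feasible. Leading agents are treated separately because a few large rewards can make the denominator of the CR fluctuate.

### 4.1 Competitive Ratio of Algorithm 1

Let $G$ be the set selected when Definition 1 is applied to all of $U'$. The eligible arrivals are exactly $G\cap R$. In the next two lemmas, $U'$ and the labels are fixed, and the agents of $U'$ are sampled independently. All proofs for this section are in Appendix B.

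**Lemma 1 (Unselected Agents).** *For every sample, $\mathrm{OPT}(U'\setminus G)\le(\varepsilon/p)\,r(G\cap S)$.*

Call a resource *overloaded* if more than $M$ agents of $G$ request it. Let $D$ be the total reward of the agents of $G$ who request an overloaded resource.

**Lemma 2 (Overloaded Resources).** *We have $\mathbb E[D]\le\varepsilon\,\mathbb E[r(G)]$.*

A union bound alone does not prove Lemma 2, because a valuable agent might be selected only when one of its resources is overloaded. The cap $\phi_i\le e^W$ limits this effect. It lets us charge such an agent to the first agents selected on that resource, for whom overload is still unlikely.

**Theorem 2 (Competitive Ratio of Algorithm 1).** *For all $m\ge1$, $L\ge1$, $p\in(0,1)$, and $0<\varepsilon\le q^2/40$, Algorithm 1 has CR at least*
$$\left(1-\frac{20\varepsilon}{q^2}\right)\frac{m}{M+M_0}.$$

### 4.2 Asymptotic Competitive Ratio of Algorithm 1

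**Proposition 1.** *Fix $p_0<1$, and suppose that $p\le p_0$ and $pm\ge1$. With a suitable $\varepsilon$, Algorithm 1 has CR $\Omega(\min\{1,1/\Gamma\})$, where the constant depends only on $p_0$. If $\Gamma\to\infty$, then with a suitable $\varepsilon\to0$ its CR is at least $(1-o(1))\,m\kappa/\ln L$.*

## 5. Upper Bound on the Competitive Ratio of All Algorithms

We now show that Proposition 1 cannot be improved.

**Theorem 3 (Upper Bound).** *For all $m\ge1$, $L\ge2$, $p\in(0,1)$, and $\eta\in(0,1)$, every deterministic or randomized algorithm has CR at most*
$$\frac{m\kappa}{(1-\eta)\ln L}\left(1+\frac{L^{-\eta/2}}{pm}\right).$$
*The hard markets admit a nearly optimal allocation that serves agents in full and uses at most one unit of each resource.*

The proof is in Appendix C. Agents arrive in $J\approx(1-\eta)\ln L/\kappa$ levels of equal total reward. Each level keeps a tiny random fraction of the resources used by the previous level and regroups them into disjoint bundles. Almost no agent conflicts with a later one, so the clairvoyant collects nearly all of the reward.

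Since $Lq^{J-1}\ge L^\eta$, a typical bundle contains many resources whose earlier requests were all missed by the test. A few of these will be requested at every later level and missed each time, and the algorithm cannot tell which. To protect them, it must limit its average acceptance fraction to about $m/J$.

Taking $\eta=1/2$ and $\eta=1/\sqrt{\ln L}$ in Theorem 3, and using Proposition 1, gives the two parts of our characterization.

**Theorem 4 (Optimal Competitive Ratio).** *Fix $p_0<1$, and suppose that $p\le p_0$ and $pm\ge1$. Then*
$$\mathrm{CR}^*=\Theta\left(\min\left\{1,\frac{pm}{\ln 2L}\right\}\right),$$
*with constants depending only on $p_0$. If $\ln L/(pm)\to\infty$, then*
$$\mathrm{CR}^*=(1+o(1))\,\frac{m\ln\frac1{1-p}}{\ln L}.$$

## 6. Extensions and Discussions

The proofs for this section are in Appendix D.

### 6.1 Unknown Rewards

In GJZ's full model, expected rewards are unknown, and sampled or accepted agents reveal Bernoulli realizations. If rewards are bounded below, the threshold for a constant ratio is unchanged.

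**Proposition 2.** *Suppose that expected rewards are unknown and lie in $[r_0,1]$ for a fixed $r_0>0$. Along any sequence with $p\to0$ and $pm\ge1$, the optimal CR stays bounded away from zero if and only if $\ln L=O(pm)$.*

### 6.2 Indivisible Units

Partial acceptance is unnecessary when capacities are large.

**Proposition 3.** *Suppose that $m$ is an integer, $pm\ge1$, $\ln L/(pm)\to\infty$, and $m/\ln L\to\infty$. If every decision must be zero or one, the optimal CR is still $(1+o(1))\,pm/\ln L$.*

## 7. Concluding Remarks and Future Directions

Under the assumptions of Theorem 4, a test period gives a constant ratio exactly when the sampled capacity $pm$ is at least of order $\ln L$. Far below that threshold, Theorem 4 gives the value of the test including the leading constant.

Two questions remain open. First, with equal rewards or at most $L$ resources in total, Theorem 1 and Proposition 1 differ by a factor of order $\ln\Gamma$ for large fixed $\Gamma$. Second, we do not know the exact limiting ratio when $p\to0$ and $pm\to\infty$ with $\Gamma$ fixed.

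## Appendix A. Proof of Theorem 1

We use two elementary facts here and in Appendix C. First, draw the market at random and fix a rule for ordering the arrivals. The CR is at most the average of $\mathrm{REW}/\mathrm{OPT}(R)$, and this ratio never exceeds one. Hence, for any $v>0$,
$$\mathrm{CR}_{\mathcal A}\le \mathbb E[\mathrm{REW}]/v+\Pr(\mathrm{OPT}(R)<v).\tag{1}$$
Second, for $y\in[0,1]$, $z\ge0$, and a binomial variable $Z$ with mean $\mu>0$,
$$y\le yz+(1-z)^+,\qquad \mathbb E\left(1-\frac Z\mu\right)^+=\frac{\mathbb E|Z-\mu|}{2\mu}\le\frac1{2\sqrt\mu}.\tag{2}$$

**Parameters.** Fix $1<h<h(\gamma)$. Let $\mathrm{KL}$ be the relative entropy of $\mathrm{Ber}(h\delta)$ with respect to $\mathrm{Ber}(\delta)$. As $\delta\to0$, we have $\mathrm{KL}/\delta\to h\ln h-h+1<\gamma$. Fix a small $\delta<1/h$ and a constant $\gamma'$ with $\mathrm{KL}/\delta<\gamma'<\gamma$. Fix positive integers $J$ and $K$.

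Set $N=\max\{pm,\min\{\sqrt m,(\ln L)/\gamma\}\}$. Then $N\to\infty$, $pm\le N=o(m)$, and $\gamma N\le\ln L$. Let
$$Q=\lfloor e^{\gamma N/J}/K\rfloor,\qquad n=\lfloor m/(J\delta)\rfloor.$$

**The market.** Take a tree of depth $J$ in which every internal node has $K$ groups of $Q$ children. The resources are its $(KQ)^J\le e^{\gamma N}\le L$ leaves.

Let $\omega_0$ be the root. Given $\omega_{t-1}$, independently mark one uniformly random child in each of its $K$ groups. Choose $\omega_t$ uniformly among these marked children.

Stage $t\in\{1,\dots,J\}$ has $n$ agents, each with reward one. Each agent independently picks every node of depth $t$ with probability $\delta$, except that it picks each marked node with probability $h\delta$. Its bundle consists of all leaves below the nodes it picks. The unsampled agents arrive stage by stage, in index order. Let $R_t$ be those of stage $t$.

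**Part 1: the benchmark.** Call a stage-$t$ agent *good* if it does not pick $\omega_t$. Condition on the marks and the path, and fix a leaf. Its ancestors on the path receive no requests from good agents. At most one of its other ancestors is marked. The expected number of good agents requesting the leaf is therefore at most
$$n\delta(J-1+h)\le m\left(1+\frac{h-1}J\right).$$
This number is a sum of $nJ\le m/\delta$ independent indicators. By Hoeffding's inequality, it exceeds $m(1+h/J)$ with probability at most $e^{-2\delta m/J^2}$.

There are $e^{o(m)}$ leaves. With probability $1-o(1)$, it is therefore feasible to accept a fraction $1/(1+h/J)$ of every good agent. The number of good unsampled agents is $\mathrm{Bin}(nJ,q(1-h\delta))$. Thus, with probability $1-o(1)$,
$$\mathrm{OPT}(R)\ge(1-o(1))\,\frac{1-h\delta}{1+h/J}\cdot\frac m\delta.\tag{3}$$

**Part 2: the sample hides the path.** Define the *null law* of a stage's sample by letting every node be picked with probability $\delta$. We claim that, given $\omega_{t-1}$ and all earlier stages and marks, the sample of stage $t$ is within total variation distance $o(1)$ of the null law.

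By Chebyshev's inequality, the number $s$ of sampled agents in the stage is at most $N/(J\delta)+N^{2/3}$ with probability $1-o(1)$. Fix such an $s$ and one group of children of $\omega_{t-1}$. The sample gives a vector in $\{0,1\}^s$ for each of the $Q$ nodes in the group. One uniformly random vector has law $P_1=\mathrm{Ber}(h\delta)^{\otimes s}$, and the others have law $P_0=\mathrm{Ber}(\delta)^{\otimes s}$.

Let $\Lambda=dP_1/dP_0$. The likelihood ratio of the group, relative to the null law, is the average of $\Lambda$ over its $Q$ vectors. Put $\theta=e^{\gamma'N/J}$. Under $P_0$, the variable $\Lambda\mathbf 1\{\Lambda\le\theta\}$ has variance at most $\theta$, and $\Lambda\mathbf 1\{\Lambda>\theta\}$ has mean $P_1(\Lambda>\theta)$. The total variation distance for the group is thus at most
$$\tfrac12\sqrt{\theta/Q}+P_1(\Lambda>\theta).$$
The first term vanishes because $\gamma'<\gamma$. Under $P_1$, the variable $\ln\Lambda$ has variance $O(N)$ and mean $s\,\mathrm{KL}\le(\mathrm{KL}/\delta)N/J+o(N)$. The second term therefore vanishes by Chebyshev's inequality.

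Given $s$, the $K$ groups are independent, and all other nodes already follow the null law. This proves the claim.

**Part 3: the algorithm.** Fix $t$. Replace the samples of stages $J,J-1,\dots,t+1$, in this order, by independent null samples. Once the later stages have been replaced, the marks of a stage affect only that stage, so Part 2 applies at every step. The joint law of $\omega_t$, the first $t$ stages with their marks, and the whole sample changes by $o(1)$ in total variation.

Under the modified law, $\omega_t$ is uniform among the $K$ marked nodes, even given the first $t$ stages and the decisions made in them. Let $Z_i\sim\mathrm{Bin}(K,h\delta)$ count the marked nodes picked by agent $i$. Under this law,
$$\mathbb E\sum_{i\in R_t}y_i\mathbf 1\{i\text{ picks }\omega_t\}=\mathbb E\sum_{i\in R_t}y_i\frac{Z_i}K.$$
Apply (2) with $z=Z_i/(Kh\delta)$, and return to the original law. Since the sums below lie in $[0,n]$, we obtain
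$$\mathbb E\sum_{i\in R_t}y_i\le\frac1{h\delta}\,\mathbb E\sum_{i\in R_t}y_i\mathbf 1\{i\text{ picks }\omega_t\}+\frac n{\sqrt{K\delta}}+o(n).$$
Every agent who picks a node of the path requests the leaf $\omega_J$, which has capacity $m$. Summing over $t$ gives
$$\mathbb E[\mathrm{REW}]\le\frac m\delta\left(\frac1h+\frac1{\sqrt{K\delta}}+o(1)\right).$$
By (1) and (3), uniformly over algorithms,
$$\mathrm{CR}_{\mathcal A}\le\frac{1+h/J}{1-h\delta}\left(\frac1h+\frac1{\sqrt{K\delta}}\right)+o(1).$$
Take the limit superior. Then let $J,K\to\infty$, next $\delta\to0$, and finally $h\uparrow h(\gamma)$. ∎

## Appendix B. Proofs of Statements in Section 4

### B.1 Proof of Lemma 1

Let $\tau_j$ be the score of agent $j\in G$ when it is selected. Congestion never decreases, so these scores are nonincreasing along the selection order. For $\tau>0$, let $\ell_x(\tau)$ and $\phi_i(\tau)$ denote the counters and congestions after all selections with score at least $\tau$. Define
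$$\lambda_x=\frac1L\int_0^\infty\left(\beta^{\ell_x(\tau)}-1\right)d\tau.$$

Selecting a sampled agent $j$ increases $\frac1L\sum_x(\beta^{\ell_x}-1)$ by
$$\frac{\beta-1}L\sum_{x\in A_j}\beta^{\ell_x}\le\beta\phi_j=\frac{\beta r_j}{\tau_j}.$$
This increase is counted exactly for $\tau\le\tau_j$. Hence $\sum_x\lambda_x\le\beta\,r(G\cap S)$.

Now take $i\in U'\setminus G$ and $\tau\ge r_ie^{-W}$. After all selections with score at least $\tau$, either $\phi_i(\tau)>e^W$ or the score of $i$ is below $\tau$. In both cases, $\phi_i(\tau)>r_i/\tau$. Integrating over $[r_ie^{-W},r_i]$ gives
$$Wr_i\le r_i+\sum_{x\in A_i}\lambda_x.$$
Any feasible allocation $y$ to $U'\setminus G$ therefore satisfies
$$(W-1)\sum_ir_iy_i\le m\sum_x\lambda_x\le m\beta\,r(G\cap S).$$
Substituting $W-1=\beta pm/\varepsilon$ completes the proof. ∎

### B.2 Proof of Lemma 2

Reveal whether an agent is sampled only when it is selected. Given the preceding history, each selected agent is then sampled with probability $p$. In particular,
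$$\mathbb E[r(G\cap S)]=p\,\mathbb E[r(G)],\qquad \mathbb E[r(G\cap R)]=q\,\mathbb E[r(G)].\tag{4}$$

Fix a resource $x$. Let $i_1,\dots,i_n$ be the agents of $G$ who request $x$, in selection order. Congestion at selection lies in $[1,e^W]$, and scores are nonincreasing. Hence $r_{i_u}\le e^Wr_{i_a}$ whenever $u\ge a$.

Let $k=\lceil1/\kappa\rceil$. Since $M>1/\kappa$, the event $n>M$ implies $n\ge k$. Thus
$$D_x:=\mathbf 1\{n>M\}\sum_{u=1}^nr_{i_u}\le e^W\sum_{a\le\min\{k,n\}}r_{i_a}\cdot\frac nk\,\mathbf 1\{n>M\}.\tag{5}$$

Condition on the history at the moment $i_a$ is selected, where $a\le k$. Once $\ell_x\ge c$, we have $\beta^{\ell_x}>Le^W$, and no further agent requesting $x$ can be selected. Therefore $n$ is conditionally dominated by $k-1+Z$, where $Z$ is the number of $\mathrm{Ber}(p)$ trials needed for $c$ successes. Using $1-q^\varepsilon\ge\varepsilon p$ and $q\ge\varepsilon$,
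$$\mathbb E\,e^{(1-\varepsilon)\kappa Z}=\left(\frac{p\,q^{-(1-\varepsilon)}}{1-q^\varepsilon}\right)^c\le(\varepsilon q)^{-c}\le\varepsilon^{-2c}.$$

We also have
$$n\le \frac{e^{\varepsilon\kappa n}}{\varepsilon\kappa},\qquad \mathbf 1\{n>M\}\le e^{(1-2\varepsilon)\kappa(n-M)},\qquad \kappa(k-1)\le1\le\kappa k.$$
The conditional expectation of $\frac nk\mathbf 1\{n>M\}$ is consequently at most
$$e\cdot\varepsilon^{-2c-1}\,e^{-(1-2\varepsilon)\kappa M}=\frac{\varepsilon e^{-W}}L.$$

The reward $r_{i_a}$ is determined by the history on which we conditioned. By (5),
$$\mathbb E[D_x]\le\frac\varepsilon L\,\mathbb E\sum_{i\in G:\,x\in A_i}r_i.$$
Sum over $x$, using $D\le\sum_xD_x$ and $|A_i|\le L$. ∎

### B.3 Proof of Theorem 2

Fix the tie-breaking labels. Let $T$ be the set of unsampled leading agents.

**Part 1: the leading agents.** Reveal the agents' sampling outcomes in rank order, stopping at the $b$-th sampled agent or at the end of the market. In an infinite sequence of trials, the number of failures before the $b$-th success has mean $bq/p$ and variance $bq/p^2$. By Chebyshev's inequality, with probability at least $1-4/(bq)\ge1-4\varepsilon/q^2$,
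$$|T|\le M_0,\qquad\text{and either } U'=\emptyset \text{ or } |T|\ge\frac{bq}{2p}.\tag{6}$$

Condition on revealed outcomes that satisfy (6). Then $T$ and $U'$ are fixed, and $U'$ is still sampled independently. If $U'=\emptyset$, every arrival receives $\alpha$, and the ratio is at least $\alpha$. Assume from now on that $U'\ne\emptyset$.

Let $X$ be $r(T)$ plus the reward of the agents in $G\cap R$ who request no overloaded resource. In every arrival order, $\mathrm{REW}\ge\alpha X$. Define
$$Y=r(T)+\mathrm{OPT}(U'\cap R),\qquad Y_0=r(T)+\mathrm{OPT}(U').$$
Then $0<\mathrm{OPT}(R)\le Y\le Y_0$. It suffices to show that $\mathbb E[X/Y]\ge1-16\varepsilon/q^2$.

**Part 2: the denominator.** Let $y^*$ be optimal for $U'$. The variable $r(T)+\sum_{i\in U'\cap R}r_iy_i^*$ is at most $Y$ and has mean at least $qY_0$. Every reward in $U'$ is at most $r(T)/|T|\le Y_0/|T|$, so its variance is at most $pqY_0^2/|T|$. By Chebyshev's inequality and (6),
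$$\Pr(Y<qY_0/2)\le\frac{4p}{q|T|}\le\frac{8\varepsilon}{q^2}.\tag{7}$$

**Part 3: the ratio.** Let $g=\mathbb E[r(G)]$ and $V=D+(\varepsilon/p)\,r(G\cap S)$. Lemma 1 gives
$$Y\le r(T)+r(G\cap R)+\mathrm{OPT}(U'\setminus G)\le X+V.$$
Lemma 2 and (4) give $\mathbb E[V]\le2\varepsilon g$ and $\mathbb E[X]\ge(q-\varepsilon)g\ge qg/2$.

If $g\ge2Y_0/q$, then $\mathbb E[X/Y]\ge\mathbb E[X]/Y_0\ge1$. Otherwise, use
$$\frac XY\ge\mathbf 1\{Y\ge qY_0/2\}-\frac{2V}{qY_0}.$$
The last term has expectation at most $8\varepsilon/q^2$. Together with (7), this gives $\mathbb E[X/Y]\ge1-16\varepsilon/q^2$.

Multiplying by the probability of (6) and averaging over the labels proves the theorem. ∎

### B.4 Proof of Proposition 1

Note that $\beta pm=2pm+\sqrt{pm\ln 2L}$. With $\varepsilon=(1-p_0)^2/40$, both $W$ and $c$ are $O(pm+\ln 2L)$. Since $\kappa\ge p$, we have $M+M_0=O(m(1+\Gamma))$. Theorem 2 gives the first claim.

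Now let $\Gamma\to\infty$ with $\varepsilon$ fixed. Since $pm\ge1$, we have $L\to\infty$. Moreover, $W=o(\ln L)$ and $\beta\to\infty$, so $c=o(\ln L)$. Also, $\kappa M_0\le2b/q=O(1)$. Hence
$$M+M_0=(1+o(1))\,\frac{\ln L}{(1-2\varepsilon)\kappa}.$$
Letting $\varepsilon\to0$ sufficiently slowly gives the second claim. ∎

## Appendix C. Proof of Theorem 3

Let $J=1+\lfloor(1-\eta)\ln L/\kappa\rfloor$. We keep $m,p,L,J$ fixed and let an integer $B$ tend to infinity. All $o(1)$ terms refer to this limit and are uniform over algorithms.

**The market.** For $t=1,\dots,J$, put $n_t=B^{J+1-t}$. Let $X_1$ be a set of $Ln_1$ resources. Given $X_t$, choose $X_{t+1}$ uniformly among its subsets of size $Ln_{t+1}$. Set $X_{J+1}=\emptyset$.

Independently partition each $X_t$, uniformly at random, into $n_t$ bundles of size $L$. Each bundle is requested by one *level-$t$* agent with reward $1/n_t$. The unsampled agents arrive level by level, in lexicographic order of their bundles within a level. Let $R_t$ be those of level $t$.

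**Part 1: the benchmark.** For each $t$, serve every agent of $R_t$ whose bundle avoids $X_{t+1}$. All these bundles are pairwise disjoint, within and across levels. At most $|X_{t+1}|\le Ln_t/B$ agents of level $t$ are excluded. Hence this allocation uses at most one unit of each resource and earns at least $r(R)-JL/B$. Since $|R_t|/n_t\to q$ in probability,
$$\mathrm{OPT}(R)\to qJ\quad\text{in probability}.\tag{8}$$

**Part 2: resources missed by the test.** Let $C_0=X_1$. Let $C_t\subseteq X_t$ consist of the resources whose agents at levels $1,\dots,t$ are all unsampled. We claim that
$$|C_t|/|X_t|\to q^t\quad\text{in probability}.\tag{9}$$
We argue by induction. First, $|C_{t-1}\cap X_t|/|X_t|\to q^{t-1}$ in probability. This is immediate for $t=1$. For $t\ge2$, it follows from the induction hypothesis and Chebyshev's inequality for sampling without replacement. Next, each level-$t$ bundle is unsampled independently with probability $q$ and contains only $L$ resources. A second application of Chebyshev's inequality gives (9).

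Put $\mu_t=Lq^{t-1}$ and
$$\Delta_t=\frac1{qn_t}\sum_{i\in R_t}\left(1-\frac{|A_i\cap C_t|}{\mu_t}\right)^+.$$
For $t\ge2$, given the earlier levels, a uniformly chosen level-$t$ bundle is a uniform $L$-subset of $X_{t-1}$. By (9), the size of its intersection with $C_{t-1}$ converges in distribution to $\mathrm{Bin}(L,q^{t-1})$. Whether its agent is sampled is independent of this intersection, and $A_i\cap C_t=A_i\cap C_{t-1}$ for $i\in R_t$. Also, $\Delta_1=0$. Thus (2) gives, for every $t$,
$$\mathbb E[\Delta_t]\le\frac1{2\sqrt{\mu_t}}+o(1).\tag{10}$$

**Part 3: a resource the algorithm cannot identify.** Let $\mathcal N$ be the event $C_J\ne\emptyset$. By (9), $\Pr(\mathcal N)\to1$. On this event, draw $x^*$ uniformly from $C_J$.

Let $\mathcal F_t$ be generated by the algorithm's randomness, the agents of levels at most $t$ with their sampling outcomes, and the sampled agents of higher levels. The decisions at level $t$ are $\mathcal F_t$-measurable.

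Let $H_t$ be obtained from $C_t$ by removing every resource requested by a sampled agent of a higher level. Then $H_t$ is $\mathcal F_t$-measurable, and
$$C_J\subseteq H_t\subseteq C_t,\qquad |C_t\setminus H_t|\le|X_{t+1}|\le|X_t|/B.\tag{11}$$

Given the first $t$ levels, the law of the higher levels is invariant under permutations of $X_t$. A permutation that moves only elements of $H_t$ fixes every sampled bundle of a higher level and preserves $C_t$. Applying it to the higher levels therefore preserves their law given $\mathcal F_t$, and maps $C_J$ to its image under the permutation. Consequently, for every $x\in H_t$,
$$\Pr(\mathcal N,\ x^*=x\mid\mathcal F_t)=\frac{\pi_t}{|H_t|},\qquad\text{where }\pi_t=\Pr(\mathcal N\mid\mathcal F_t).$$

Taking expectations in the capacity constraint of $x^*$ gives
$$\sum_{t=1}^J\mathbb E[P_t]\le m,\qquad\text{where } P_t=\frac{\pi_t}{|H_t|}\sum_{i\in R_t}y_i\,|A_i\cap H_t|.\tag{12}$$
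Here $P_t=0$ if $H_t$ is empty.

**Part 4: the algorithm's reward.** Define
$$P_t'=\frac1{q^t|X_t|}\sum_{i\in R_t}y_i\,|A_i\cap C_t|=\frac1{qn_t}\sum_{i\in R_t}y_i\,\frac{|A_i\cap C_t|}{\mu_t}.$$
Bundles within a level are disjoint. So the sums $\sum_i y_i|A_i\cap H_t|$ and $\sum_i y_i|A_i\cap C_t|$ are at most $|X_t|$, and by (11) they differ by at most $|X_t|/B$.

By (9), (11), and $\Pr(\mathcal N)\to1$, we have $|H_t|/|X_t|\to q^t$ and $\pi_t\to1$ in probability. Since $0\le P_t\le1$ and $0\le P_t'\le q^{-t}$, it follows that $\mathbb E|P_t-P_t'|\to0$.

By the first inequality in (2), the reward earned at level $t$ is at most $q(P_t'+\Delta_t)$. Using (10) and (12),
$$\mathbb E[\mathrm{REW}]\le q\left(m+\sum_{t=1}^J\frac1{2\sqrt{Lq^{t-1}}}\right)+o(1).$$
Since $1-\sqrt q\ge p/2$ and $Lq^{J-1}\ge L^\eta$, the geometric sum is at most $L^{-\eta/2}/p$. Apply (1) and (8), and let $B\to\infty$:
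$$\mathrm{CR}_{\mathcal A}\le\frac{m+L^{-\eta/2}/p}{J}\le\frac{m\kappa}{(1-\eta)\ln L}\left(1+\frac{L^{-\eta/2}}{pm}\right).\qquad∎$$

## Appendix D. Proofs of Statements in Section 6

### D.1 Proof of Proposition 2

Run Algorithm 1 as if every reward were one. The true reward is at least $r_0$ times the accepted quantity, and the true optimum is at most the optimum under unit rewards. By Proposition 1, the CR is $\Omega(r_0\min\{1,1/\Gamma\})$. This proves sufficiency.

If $\ln L\ne O(pm)$, pass to a subsequence on which $\ln L/(pm)\to\infty$. Since $pm\ge1$ and $p\to0$, both $L$ and $m$ tend to infinity. Theorem 1 then applies for every $\gamma$, so the optimal CR tends to zero on this subsequence. Reward feedback does not help, because an algorithm that knows the common expected reward can simulate it. ∎

### D.2 Proof of Proposition 3

The assumptions imply $p\to0$, so $\kappa=(1+o(1))p$. Theorem 3 gives the upper bound.

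For the lower bound, simulate Algorithm 1. Independently nominate each arrival $i$ with probability $(1-\zeta)y_i$, and serve a nominated agent if all its resources are in stock.

Condition on the sample, the order, and the labels. The expected number of other nominees on any resource is at most $(1-\zeta)m$. By the Chernoff bound, this number reaches $m$ with probability at most $e^{-\zeta^2m/2}$. Agent $i$ is therefore served with probability at least
$$(1-\zeta)\left(1-Le^{-\zeta^2m/2}\right)y_i.$$
With $\zeta=2\sqrt{(\ln L)/m}$, this is $(1-o(1))y_i$. Proposition 1 completes the proof. ∎
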